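# Every Computable Policy Is an Optimal POMDP Plan, Up to One Action in k

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much computation exactly optimal behavior can require in a finite, discounted, partially observable Markov decision process (POMDP). Fix finite sets of actions (at least two) and observations, a rational discount factor, and an integer k ≥ 2, and set every k-th action aside as scratch work. We construct one rational POMDP in which every computable policy agrees, on the remaining steps, with the unique optimal plan from some rational initial belief. From other rational beliefs, no optimal plan is computable. Given at least two observations, the space a policy needs and the logarithm of its inverse decision margin are polynomially related, for constructible space bounds that are at least linear. In particular, margins of 2^(−poly(t)) give exactly the polynomial-space policies. The scratch steps are essential. Without them, a simple stack is not the unique optimal plan of any finite POMDP with the same observations, even one with real parameters. For rational POMDPs with the same actions and observations, a vanishing fraction of scratch steps is not enough.

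---

Picture a robot that tends a pile of parcels in a mail room. Red and blue parcels arrive and go on top. Sometimes a courier silently removes the top parcel. Sometimes a clerk removes it and asks the robot what color it was. A few lines of code will control this robot. Could we instead describe a world with finitely many hidden states, attach rewards to it, and obtain this behavior as the one optimal way to act?

We cannot, however many states we use. Now give the robot one moment in every thousand to mutter to itself. Then we can. Moreover, one fixed world serves for this robot and for every other robot that runs a computer program. Only the initial belief has to change.

## 1 Introduction

Kaelbling, Littman, and Cassandra [8, Section 6.7] ask which structures are needed to express optimal plans. Sequences suffice for deterministic problems and trees for finite horizons, and some infinite-horizon POMDPs have finite plan graphs. They note that others require counting, and they suggest that pushdown automata, and perhaps Turing machines, are needed in general.

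The question concerns the behavior of one agent in one fixed world. The later undecidability theorems [11, 15] concern algorithms that must handle infinitely many instances, and they do not say which behaviors can be optimal.

This paper makes three contributions.

1. Apart from every k-th action, the unique optimal plans of rational POMDPs are exactly the computable policies. When ties are allowed, Turing machines no longer suffice.
2. With the same allowance and at least two observations, the memory a behavior needs determines, up to a polynomial in the exponent, how narrow its decisions must be.
3. The allowance cannot be removed. In the rational case, with actions and observations fixed, it cannot even be reduced to density zero.

The main text describes the construction and states the results. Proofs are in the appendix.

## 2 Plans and Programs

### 2.1 Basic Definitions

We use the model ⟨S, A, T, R, Ω, O⟩ of [8], with finite sets, |A| ≥ 2, and discount factor 0 < γ < 1. The unobservable case |Ω| = 1 is allowed. The POMDP is *rational* if all its numbers, including γ, are rational. We call the initial belief b the *prior*.

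A *plan* is a map π: Ω* → A. It generates *histories* h = a₀o₁…a_{t−1}o_t, where a_i = π(o₁…o_i). Its vector of expected discounted rewards, indexed by starting state, is α(π). The plan is *optimal* if it maximizes b·α(π). The plans form a compact space on which α is continuous, so an optimal plan exists.

Let M_{a,o}(s,s′) = T(s,a,s′)O(s′,a,o). The unnormalized belief after h is

x_h = b M_{a₀,o₁} ⋯ M_{a_{t−1},o_t},

and b_h is its normalization. Replacing the subplan π_h that follows h by π′ changes the value by γ^t x_h·(α(π′) − α(π_h)). Hence:

(∗) If π is the unique optimal plan and generates h, then π_h is the unique maximizer of x_h·α(·).

### 2.2 Margins

Suppose the optimal plan π is unique, and let Q* be the optimal Q-function. The *margin* at h is the difference between the best and second-best values of Q*(b_h, ·). Write δ(t) for the least margin at a history of length at most t generated by π. By (∗), δ(t) > 0.

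### 2.3 From Plans to Programs

A *σ-controller* is a program of at most σ bits, for a fixed universal machine, that uses at most σ tape cells. It reads each observation once and acts before reading the next. The following upper bounds use standard ideas. We write c.e. for computably enumerable.

**Proposition 1.** Fix a rational POMDP.

(a) From a rational prior, the optimal plans are exactly those that generate no member of a certain c.e. set of histories.

(b) If the optimal plan from a rational prior is unique, it is computable. If δ(t) ≥ 2^(−σ) with σ ≥ 2, its action at time t is computable in space polynomial in t + σ.

(c) There is a constant C with the following property. Let σ ≥ 2 and N ≤ 2^σ, and let the nonzero entries of the prior be at least 2^(−2^σ). If the optimal plan is unique and δ(N) ≥ 2^(−σ), then a σ^C-controller executes it through time N, carrying at most Cσ bits from one step to the next.

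Sections 3 and 4 give converses to all three parts.

### 2.4 Scratch Steps

Fix k ≥ 2. Times divisible by k are *scratch steps*, and the others are *working steps*. A *task policy* is the restriction of a plan to the working steps. A *record* is a history whose scratch actions have been blanked out. A task policy *avoids* a set F of records if it generates none of them, whatever it observes.

## 3 A Programmable POMDP

A finite world cannot store a long computation, but a belief about that world can. We use the belief to hold strings, and we arrange the rewards so that the agent must read those strings aloud.

### 3.1 Monitors

Divide time into *frames* of p = kℓr steps. The ℓr scratch actions of a frame form r *symbols*, one on each of r *tracks*. A symbol is an element of A^ℓ, which we identify with {0, …, B−1}. We take ℓ large enough to code the fixed alphabets used below. A *string* is a sequence of nonzero symbols.

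A *monitor* is a deterministic finite automaton that reads the history and has finitely many string registers. It cannot read its registers. In each step it may perform a bounded number of operations: append a symbol to a register, clear a register, copy one register to another, or *reject*.

At a frame boundary, the monitor may also *demand* a register on a track that has no open demand. The current content of that register is the demand's *target*. The demand closes when the agent next writes 0 on the track. The symbols written before that 0 are its *answer*, which is infinite if the demand never closes.

A *fault* occurs when the monitor rejects, or when the agent departs from spelling out a target followed by 0.

**Lemma 2.** For every monitor and rational γ, there are a rational POMDP and a constant c > 0 with the following property. Each choice of initial register contents, finite or infinite, gives a prior, which is rational and computable from the contents if they are finite. Under any plan:

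1. The observations are independent and uniformly distributed.
2. Given the infinite history, the expected total discounted reward is −K, where K ≥ 0, and K = 0 exactly when there is no fault.
3. If the first fault occurs by time u, and the targets up to that fault have length at most L, then K ≥ γ^u c^(L+1).

In this POMDP, the world remembers randomly sampled symbols of each register. It charges the squared difference between numerical codes of the target and the answer. The charge is paid in installments, so an agent cannot escape it by never finishing.

### 3.2 Audits

Demands let a monitor run a Turing machine. Fix a one-tape universal machine with polynomial slowdown. Some of its steps read a *guess* bit and some read a *coin* bit, but none reads both. Given these bits, a finite automaton can read one configuration from left to right and write the next.

An *audit* uses one track and several *source registers*, one of which holds a program.

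1. Copy the sources to reserve registers and demand the copies in turn. From the answers, assemble the machine's initial configuration in a cleared work register.
2. Spend one frame without a demand. The agent's symbol must be 0 or 1, and is the guess. The coin is 1 if the frame's first observation is a distinguished element of Ω, and 0 otherwise.
3. Demand the work register and clear it. From the answer, write the next configuration into it. Reject if the guess was 1 but this machine step reads no guess.
4. If the machine has rejected, reject. If it has accepted, begin a new audit. Otherwise return to step 2.

Any symbol outside the expected alphabet is rejected. In the absence of faults, an audit with input length and running time at most τ lasts O(τ²) steps and has targets of length O(τ).

The audits fall further and further behind the agent's actions. This does no harm, because a penalty of any positive size, however late, excludes a plan.

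### 3.3 The Programming Theorem

**Theorem 3.** Fix A, Ω, k ≥ 2, and a rational γ. There is a rational POMDP U with these actions, observations, and discount factor that has the following property.

Let F be any set of records that some task policy avoids. Then there is a prior from which restriction to the working steps is a bijection from the optimal plans of U to the task policies that avoid F. If F is c.e., the prior is rational and can be computed from a program that enumerates F.

**Corollary 4.**

(a) A task policy is the restriction of the unique optimal plan of some rational POMDP, from a rational prior, if and only if it is computable. The single POMDP U serves for all of them.

(b) From some rational prior, U has no computable optimal plan.

Both parts hold even when |Ω| = 1. Thus no class of machines that misses a computable task policy can express all unique optimal plans. Nor does any computable bound on time or space cover them all.

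## 4 Margins and Memory

Counting is compatible with wide margins. Let the world be one fixed hidden bit, observed correctly with probability 0.8, and pay the agent 1 for each correct guess of the bit. With prior odds 2, the odds are always 2·4^j for an integer j. The optimal plan must track j without bound, and every margin is at least 1/3.

By Proposition 1, behavior that needs much memory must involve narrow decisions. Up to a polynomial in the exponent, that is the only constraint.

**Theorem 5.** Suppose |Ω| ≥ 2. The POMDP U of Theorem 3 can be chosen so that the following also hold.

(a) Let g be nondecreasing, with g(t) ≥ t + 2 and with g(t) computable in time polynomial in g(t). A task policy is computable in space g(t)^O(1) if and only if, from some rational prior, it is the restriction of a unique optimal plan of U with

δ(t) ≥ 2^(−g(t)^O(1)).

(b) For σ ≥ 2, the task policy of every σ-controller is, from some rational prior, the restriction of a unique optimal plan of U with δ(t) ≥ 2^(−σ^O(1)) for all t. The implied constant depends only on U.

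By Proposition 1(b), allowing other rational POMDPs adds nothing to the class in (a). In particular, margins of 2^(−poly(t)) characterize polynomial space.

Part (b) and Proposition 1(c) give the same correspondence for memory much smaller than the elapsed time. Over horizons up to 2^σ, controllers of size polynomial in σ correspond to margins whose inverse has logarithm polynomial in σ.

The construction does not wait for a long computation to finish. The agent asserts intermediate results, and the random observations select which assertions to examine.

## 5 Understanding Scratch Steps

One might expect a better construction to dispense with scratch steps. None can.

### 5.1 The Stack Problem

Let Ω = {0, 1, pop, read}. The *stack plan* keeps a stack that initially contains infinitely many zeros.

- On observing 0 or 1, it pushes that bit.
- On observing pop, it discards the top bit.
- On observing read, it removes the top bit and takes that bit as its next action.

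At all other times its action is 0. This is the mail-room robot, and it is a deterministic pushdown automaton.

**Theorem 6.** The stack plan is not the unique optimal plan of any finite discounted POMDP with observation set Ω. This holds for arbitrary real parameters and priors, and for any finite action set containing 0 and 1.

By Corollary 4, the same behavior becomes uniquely optimal once every k-th action is released.

### 5.2 How Many Scratch Steps Are Needed

For plans π and f, let φ_t be the fraction of observation sequences of length t on which they differ. Their *disagreement* is

liminf_{N→∞} (1/N) Σ_{t<N} φ_t.

By Corollary 4, every computable plan has disagreement at most 1/k with some unique optimal plan, for every k. The value 0 cannot be reached.

**Theorem 7.** Fix A and Ω. There is a computable plan f with the following property. Whenever a rational POMDP with these actions and observations has a unique optimal plan from a rational prior, that plan has positive disagreement with f.

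## 6 Related Work

### 6.1 Plan Structures

Sondik [17] studied finitely transient policies, and Hansen [7] developed search over finite-state controllers. Kutay, Eryilmaz, and Shroff [9] give a recent example in which a recursive count is optimal and comparable window controllers are not. The question studied here comes from [8].

### 6.2 Undecidability and Complexity

Papadimitriou and Tsitsiklis [13] proved finite-horizon planning PSPACE-complete. Madani, Hanks, and Condon [11] proved infinite-horizon planning undecidable.

The closest precedent for Theorem 3 is Rote's fixed probabilistic automaton [15], whose emptiness problem is undecidable when only the starting distribution varies. That work, like [2] and earlier papers it surveys, compares strings through the squared difference of their numerical codes. We borrow this device, which is also a quadratic scoring rule [3]. Condon and Lipton [5] have a finite verifier check a spelled-out computation.

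A statement like Corollary 4(b) could plausibly be extracted from such reductions. What is new here is control over the whole set of optimal plans, in real time and on the given alphabets, together with the margin bounds and the matching impossibility results.

### 6.3 Expressiveness

Abel et al. [1] ask which sets of policies a Markov reward can single out in a given environment. Leike and Hutter [10] make a Bayesian agent follow a prescribed computable policy by choosing its prior over an infinite class of environments. Our prior ranges over the finitely many states of one environment. Scratch steps play a role resembling that of intermediate tokens in sequence models [12].

### 6.4 Proof Techniques

The bisection game in Theorem 5 is the standard simulation of space by alternation [4]. Proposition 1(c) follows the approximation arguments of Rabin [14] and of Dwork and Stockmeyer [6]. Theorem 6 ends with a count of sign patterns, as in [18], and Theorem 7 with Schnorr's method for avoiding an effectively small set [16].

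## 7 Extensions and Conclusions

Theorems 3 and 5(a) remain true with all transition probabilities positive. Build the POMDP for discount γ/2, and add a sign, initially positive, that multiplies the reward. At each step, with probability 1/2, redraw the sign and every other state component except the latest observation, uniformly and independently. After a redraw the expected reward is zero. At discount γ, plan values are therefore unchanged, and margins at time t shrink by a factor of 2^t.

The results have limits. They concern exact optimality, and finite controllers remain sufficient for any fixed positive loss. The POMDP U is large and depends on k. The relation between margin and memory is polynomial rather than linear. Finally, we have not characterized the plans that are optimal with no scratch steps at all. Theorems 3 and 6 show that this class contains plans of arbitrarily high complexity and omits a very simple one.

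## A Appendix

### A.1 Proof of Proposition 1

Lookahead to depth d approximates Q* within γ^d max|R|/(1−γ). From a rational prior and a history of length t, the lookahead can be carried out exactly, depth first, in space polynomial in t + d. This is because its unnormalized values have a common denominator of O(t+d) bits.

(a) The loss of a plan is the expected discounted sum of the nonnegative quantities max_a Q*(b_h,a) − Q*(b_h,a_t). So a plan is optimal exactly when it takes no suboptimal action at a history of positive probability. Sufficiently deep lookahead detects each such action.

(b) At each step, deepen the lookahead until one action leads by more than twice the error bound. This happens by depth O(σ).

(c) Store x_h in floating point. Through time N its nonzero entries are at least 2^(−O(2^σ)), so exponents of O(σ) bits suffice. Use mantissas of 3σ + O(1) bits. Updates only add and multiply nonnegative numbers, so the relative error of each entry grows by O(2^(−3σ)) per step. The normalized belief therefore stays within any chosen constant multiple of 2^(−σ) of b_h.

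The function Q*(·,a) is Lipschitz in the ℓ₁ norm with constant max|R|/(1−γ). Lookahead of depth O(σ) from the approximate belief thus finds the optimal action. Only the floating-point vector, the last action, and a clock are carried forward. ∎

### A.2 Proof of Lemma 2

Choose a positive rational β ≤ min(1/(2B), γ^p), and define

val(d₁d₂…) = Σ_i d_i β^(i−1).

If two strings, padded with zeros, first differ at position i, then their values differ by at least

β^(i−1) (1 − (B−1)β/(1−β)) ≥ β^(i−1)/2.  (A.1)

A *sample* of a register is its symbol at a random position, where position i has probability (1−β)β^(i−1). The sample is 0 if the position is past the end. Its expectation is (1−β) times the register's value.

Samples can be maintained without storing the strings. Clearing sets the sample to 0, and copying copies it. To append d, replace a zero sample by d with probability 1−β.

Give each track three extra registers, holding the target, the answer so far, and the answer one frame earlier. Also give each track a flag Z. The flag is set to 1 when a demand opens. At the end of each frame it independently keeps its value with probability βγ^(−p), and otherwise becomes 0.

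The state of the POMDP consists of the monitor's control state, the latest observation, the flags, two independently maintained sets of samples, and the payment now due. A transition draws an observation uniformly and performs the monitor's step. The agent sees that observation. The reward is the payment due, which is the sum of the following terms and takes finitely many values.

- A rejection pays −1.
- Opening a demand pays −XX′/(1−β)², where X and X′ are the two samples of its target.
- Receiving the i-th symbol d_i of a demand pays Z d_i (2X − Y − Y⁻)/(β(1−β)). Here Y and Y⁻ are samples of the answer with and without that symbol.

The prior is the distribution of this state at time 0. It is rational when the initial strings are finite. Part 1 holds by construction.

Now condition on the entire history. The randomness in the samples and flags is independent of the observations, so their distributions are as described. Consider a demand opened at time t₀. Let x be the value of its target and y_i the value of the first i answer symbols. Its opening payment has expectation −x². Its payment at time t₀ + ip has expectation

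γ^(−ip) β^(i−1) d_i (2x − y_i − y_{i−1}) = γ^(−ip) [(x − y_{i−1})² − (x − y_i)²].

After discounting, these payments telescope, whether or not the demand closes. They are bounded, so we may regroup the total reward by demands. The result is −K, where

K = Σ_{demands} γ^(t₀) (val(target) − val(answer))² + Σ_{rejections} γ^(time of rejection).

Parts 2 and 3 now follow from (A.1), with c = β²/4. ∎

### A.3 Proof of Theorem 3 and Corollary 4

Use two tracks. On the second, the monitor demands a *table* register at time 0. If that demand closes, it rejects any later nonzero symbol on this track. On the first track it runs audits with three sources: a program, the record so far, and the part of the table's answer received so far. Let U be the POMDP given by Lemma 2. Only the initial contents of the program and table registers depend on F.

If F is c.e., the table is empty. Given a record of length t, the program enumerates F for t steps and rejects if it finds a prefix of the record. Otherwise it accepts.

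For arbitrary F, the table is the characteristic sequence of F in a fixed enumeration of all records, written with symbols 1 and 2. The program rejects if the part received shows that a prefix of the record lies in F. Otherwise it accepts.

In both cases the program always halts and reads no guesses or coins.

Every task policy has an *honest extension*, which spells each target correctly and writes 0 wherever no demand is open. This is well defined because the symbols due in a frame are determined before the frame begins. By induction on time, any plan that never faults is the honest extension of its own task policy.

Under an honest extension, each audit terminates. Unless one rejects, the audits continue forever on longer and longer records. Hence the honest extension faults on some observation sequence exactly when its task policy generates a member of F.

Every finite observation sequence has positive probability. By Lemma 2, a plan has value 0 if it never faults, and negative value otherwise. Some task policy avoids F, so the optimal plans are exactly the honest extensions of the task policies that avoid F. This proves the theorem.

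For Corollary 4(a), let F consist of the records that disagree with the given computable task policy. The converse is Proposition 1(b).

For (b), take disjoint c.e. sets I₀ and I₁ that no computable set separates, and fix an action a. At the j-th working step, forbid a if j ∈ I₀, and forbid every other action if j ∈ I₁. These constraints can be met. Any plan that meets them computes a separating set when run along a constant observation sequence. ∎

### A.4 Proof of Theorem 5

**A margin bound.** Suppose a plan π never faults. Consider any plan that first departs from π at a history h of length t. Suppose that further observations can always be chosen to produce a fault within D steps, with all targets up to the fault of length at most L. Those observations have probability at least |Ω|^(−D). By Lemma 2, the conditional loss, measured from time t, is at least

(γ/|Ω|)^D c^(L+1).  (A.2)

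If such D and L exist for every h, then π is the unique optimal plan and (A.2) is a lower bound on its margin at h.

**Bisection.** Suppose a deterministic machine decides a predicate in space τ, at least the input length. Give it a single accepting configuration, in which it then remains. Code configurations by bit strings of one length O(τ), letting invalid codes be their own successors. The predicate asserts that the initial configuration leads to the accepting one in exactly 2^d steps, for a suitable d = O(τ).

An audit tests this assertion in d rounds. In each round it reads a proposed middle configuration as guesses, and then reads a coin that selects which half to test. At the end it checks a single machine step. This takes τ^O(1) time.

If the assertion is true, supplying the true middle configurations passes for all coins. If the assertion is false, or a wrong middle configuration is supplied, then at least one half is false. Coins that always select a false half force rejection.

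**Part (a).** One direction is Proposition 1(b). For the other, let f be computable in space g(t)^O(1). Use the monitor of A.3 with an empty table. On a record of length t′, the program reads O(log(t′+2)) coins to name a time i. It accepts unless i is a working step below t′. In that case it tests by bisection whether the recorded action equals f(o₁…o_i).

Let π follow f, spell every target correctly, and supply the true middle configurations, with all unused symbols 0. This plan never faults. Consider a first departure from π at time t. The audit then in progress concerns a record of length at most t. Barring a fault, it ends within g(t)^O(1) steps.

If the departure is on a scratch step, it is a misspelling, an illegal symbol, or a wrong guess. Suitable coins produce a fault by the end of that audit.

If the departure is on a working step, the next audit receives a record that contains it and has length g(t)^O(1). Choose coins that name i = t and then force rejection.

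In both cases D and L are g(t)^O(1), and (A.2) gives the required margin.

**Part (b).** We use a second monitor, and take the disjoint union of its POMDP with the first. Code the controller's memory between steps by μ = O(σ) bits, initially all zero. The monitor has three tracks.

On the first track it repeatedly demands a fixed string of length μ − 1. This divides time into *epochs* of μ frames.

On the second track, during epoch e, the agent must write μ bits z_e. They are meant to be the controller's memory at the start of that epoch. The monitor rejects unless z₀ is all zero. It stores these strings and the record r_e of each epoch, keeping only those of the current and previous epochs. At the end of epoch e ≥ 1, if the last observation is the distinguished one, it copies the triple (z_{e−1}, r_{e−1}, z_e) into three *holding* registers.

On the third track it runs audits whose sources are a program and the holding registers. The program accepts if those registers are empty. Otherwise it tests by bisection whether the held triple (z, r, z′) is *valid*. This means that the controller, started from z on the observations of r, produces the working actions of r and reaches z′. With a counter to cut off loops, validity is decidable in space σ^O(1). Every audit therefore has duration and target lengths σ^O(1).

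The plan that follows the controller and is truthful on all tracks never faults. Consider a first departure from it.

- A departure on the first or third track is caught as in part (a).
- A wrong z₀ is rejected. A wrong z_e with e ≥ 1 makes the triple ending in z_e invalid.
- Suppose the departure is a wrong working action in epoch e. If z_e is then completed wrongly, the previous case applies. Otherwise (z_e, r_e, z_{e+1}) is invalid.

When an invalid triple arises, it does so within two epochs. Choose observations that cause it to be held, keep it until the next audit begins, and make that audit reject. These choices do not conflict: holding depends on the last observation of a frame, and coins depend on the first. Thus D and L are σ^O(1), independently of t. ∎

### A.5 An Exclusion Lemma

The *depth-m pattern* of a plan is its restriction to observation sequences of length less than m. Let 𝓕 be a closed set of at least two plans. For each depth-m pattern q that occurs in 𝓕, choose a representative π^q ∈ 𝓕. For a row vector x, let bad(x) be the first pattern, in a fixed order, that minimizes x·α(π^q).

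**Lemma 8.** Fix a POMDP and 𝓕. For all sufficiently large m, any choice of representatives, and every x, the following holds. If π is the unique maximizer of x·α(·) on 𝓕, then its pattern is not bad(x).

**Proof.** Let w(x) be the maximum minus the minimum of x·α(·) on 𝓕. Let E be the span of the differences α(π′) − α(π″), for π′, π″ ∈ 𝓕. Expanding in a basis made of such differences gives a constant C such that

|x·v| ≤ C w(x) ‖v‖ for all x and all v ∈ E.

Plans with the same depth-m pattern have vectors within O(γ^m) of each other. So for large m, independently of x, two members of 𝓕 with the same pattern differ in value at x by at most w(x)/3.

The representative of bad(x) is therefore within w(x)/3 of the minimum. Every member of 𝓕 with that pattern is within 2w(x)/3 of the minimum. A unique maximizer implies w(x) > 0, so none of these members is the maximizer. ∎

### A.6 Proof of Theorem 6

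Suppose the stack plan is uniquely optimal in a POMDP with n states. For z ∈ {0,1}^ℕ, let π_z be the stack plan started with stack z. These plans form a closed set 𝓕. Their patterns of depth m+1 correspond exactly to the top m bits of z. Choose m large enough for Lemma 8, and regard bad(x) as an m-bit word.

For each list u = (q₁, …, q_N) of m-bit words, push these words so that q₁ is on top. Let x_u be the resulting unnormalized belief. Now observe pop jm times, where 0 ≤ j < N. Every action taken is 0, so the belief becomes x_u M^(jm), where M = M_{0,pop} does not depend on u. The subplan at this point is π_z for a stack z that begins with q_{j+1}. By (∗) and Lemma 8,

q_{j+1} ≠ bad(x_u M^(jm)) for 0 ≤ j < N.  (A.3)

As x ranges over ℝⁿ, the list of words bad(xM^(jm)), for 0 ≤ j < N, is determined by the signs of at most N4^m linear forms in x. Any H linear forms on ℝⁿ have at most (2H+1)ⁿ sign patterns. So there are at most (2N4^m + 1)ⁿ such lists.

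Each of them is compatible, in the sense of (A.3), with at most (2^m − 1)^N choices of u. Therefore

2^(mN) ≤ (2N4^m + 1)ⁿ (2^m − 1)^N.

This is false for large N. ∎

### A.7 Proof of Theorem 7

Let 𝓕 be the set of all plans. Represent each pattern by the plan that follows it and then repeats a fixed action. In a rational POMDP these plans have computable rational vectors, so bad(x) is computable for rational x.

Enumerate, as i = 1, 2, …, all triples consisting of a rational POMDP on A and Ω, a rational prior, and an integer m ≥ 1. Let n_N = Σ_{t<N} |Ω|^t be the number of nodes in a depth-N pattern.

Call a depth-N pattern *i-admissible* if, at every node h of depth N − m, N − 2m, …, the depth-m pattern rooted there differs from bad(x_h). These blocks are disjoint and cover all but at most n_m nodes. Each x_h depends only on actions above its block. So a uniformly random pattern is i-admissible with probability at most

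(1 − |A|^(−n_m))^((n_N − n_m)/n_m).

For large N this is at most 2^(−2c_i n_N), for a computable rational c_i > 0.

Choose a rational ε_i > 0 so small that at most 2^(c_i n_N) patterns lie within Hamming distance ε_i n_N of any given one. Let G_{i,N} be the set of plans whose depth-N pattern is within that distance of an i-admissible pattern. Membership in G_{i,N} is decidable from the first N levels. For large N, this set has uniform measure at most 2^(−c_i n_N).

Compute N_i so that these bounds apply for N ≥ N_i and sum to at most 2^(−i−1). The expected number of sets G_{i,N}, with N ≥ N_i, that contain a random plan is then at most 1/2.

Define f one node at a time, keeping the conditional expectation of this number below 1. Some choice always does so. We can find one effectively, because the conditional expectations are sums of computable terms with computable tail bounds. If f belonged to one of the sets, the conditional expectation would eventually be at least 1. So f is computable and belongs to none of them.

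Now let π be the unique optimal plan of a rational POMDP from a rational prior. Take m from Lemma 8, and let i index the resulting triple. By (∗), every pattern of π is i-admissible. Hence

Σ_{t<N} |Ω|^t φ_t ≥ ε_i n_N for all N ≥ N_i.

If |Ω| = 1, the disagreement is at least ε_i. Otherwise, divide by |Ω|^(N−1) and sum over N_i ≤ N ≤ N′. This gives

2 Σ_{t<N′} φ_t ≥ ε_i (N′ − N_i),

so the disagreement is at least ε_i/2. ∎

## References

[1] D. Abel, W. Dabney, A. Harutyunyan, M. K. Ho, M. L. Littman, D. Precup, and S. Singh. On the expressivity of Markov reward. In *Advances in Neural Information Processing Systems 34*, 2021.

[2] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

[3] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78:1–3, 1950.

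[4] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[5] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *Proceedings of the 30th Symposium on Foundations of Computer Science*, 1989.

[6] C. Dwork and L. Stockmeyer. A time complexity gap for two-way probabilistic finite-state automata. *SIAM Journal on Computing*, 19:1011–1023, 1990.

[7] E. A. Hansen. Solving POMDPs by searching in policy space. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 1998.

[8] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101:99–134, 1998.

[9] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[10] J. Leike and M. Hutter. Bad universal priors and notions of optimality. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

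[11] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

[12] W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. In *International Conference on Learning Representations*, 2024.

[13] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12:441–450, 1987.

[14] M. O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.

[15] G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

[16] C.-P. Schnorr. *Zufälligkeit und Wahrscheinlichkeit*. Lecture Notes in Mathematics 218. Springer, 1971.

[17] E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research*, 26:282–304, 1978.

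[18] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
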